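# Multifractal statistics of stable marriages

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ men and $N$ women have independent, uniformly distributed costs, the total energies $X$ and $Y$ of the two sexes in a stable matching lie near the hyperbola $XY=N$. We determine how the stable matchings of a single sample are spread along this curve. On bounded ranges of $\log(X/Y)$ their counting measure, divided by $N$, converges in law to an explicit log-Poisson multiplicative chaos. The limit is random and singular, with Hausdorff dimension $2-2\log 2$. With an acceptance threshold $\lambda\log N/\sqrt N$, for fixed $\lambda>1$, the number of stable matchings divided by $N$ converges in law to a positive variable with mean $(2/e)\log\lambda$ and infinite variance.

*Keywords:* stable marriage, rotations, multiplicative chaos

## 1. Introduction

Disordered systems with many equilibrium states are usually first studied through averages over the disorder. An average may be smooth, however, while every sample is rough. The stable marriage problem is a simple setting in which to ask what one sample looks like. Here $N$ men and $N$ women with random costs are paired so that no man and woman would both rather be with each other. A stable matching always exists [1], and for large $N$ there are typically many.

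Much of what is known about their number rests on moments. Knuth [2] wrote the mean as a $2N$-fold integral, and Pittel [3] showed that it is asymptotic to $e^{-1}N\log N$. Pittel also proved the hyperbola law for the total ranks [4], and Lennon and Pittel [5] calculated the second moment.

Dzierzawa and Oméro [6] replaced Knuth's integrand by $\exp(-XY)$, where $X$ and $Y$ are the total energies of men and women. In this approximation the stable matchings are, on average, spread evenly in $\log X$ along the curve $XY=N$. They also introduced an acceptance threshold $\Delta$, located a transition at $\Delta_c\simeq\log N/\sqrt N$, and predicted an average of $(2N/e)\log(\Delta/\Delta_c)$ stable matchings above it. The disappearance of singles at $\Delta_c$ has since been proved [7]; see also [8, 9]. Fluctuations between samples were studied in [6] only by simulation.

Here we find the limit law of the whole distribution of stable matchings on any bounded range of $\log(X/Y)$. It gives the limit law of their number when $\Delta/\Delta_c$ tends to a constant greater than one. To our knowledge neither limit has been identified before. The even spreading turns out to be a property of the average alone: in one sample the limit is carried by a fractal set.

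The mechanism is as follows. Neighbouring stable matchings differ by a cyclic exchange of partners, called a rotation [10]. A rotation of $k$ couples remains optional over a range of $\log(X/Y)$ of length about $1/k$, and it doubles the number of stable matchings there. The product of these factors over all scales is a random measure of the kind introduced by Barral and Mandelbrot [11].

Several ideas in the proof have earlier sources. The rotations available in an extreme stable matching were counted in [12]. Combinations of short cycles around a given stable matching were used for the roommates problem in [13]. That short cycles can account for all the fluctuations of a large count is familiar from random regular graphs [14]. Our moment estimates use size-biasing in the manner of Kahane and Peyrière [15].

Section 2 defines the model and states the results. Sections 3 to 5 treat a Poisson version, for which the weight $\exp(-XY)$ is exact: they contain the counting formulas, the analysis of the Gale-Shapley algorithm, and the identification of the limit. Section 6 returns to the original model by means of the acceptance threshold, and Section 7 concludes. Three calculations are placed in appendices.

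## 2. The stable marriage model

Man $i$ and woman $j$ are joined by an *edge* $(i,j,x,y)$, where $x$ is the cost of the marriage for him and $y$ the cost for her. In the *uniform model*, with law $\mathbf U$, each pair has one edge, and all costs are independent and uniform on $[0,1]$.

A matching $\mu$ is a set of $N$ edges, its *couples*, covering everybody. We write $x_i(\mu)$ and $y_j(\mu)$ for the individual costs and put
$$X=\sum_i x_i,\qquad Y=\sum_j y_j,\qquad \tau=\log(X/Y).$$
The matching is *stable* if no edge has $x<x_i$ and $y<y_j$. Our main object is the random measure
$$M_N=\frac2N\sum_{\mu\ \mathrm{stable}}\delta_{\tau(\mu)}.$$

With an acceptance threshold $\Delta$, edges with a cost above $\Delta$ are deleted and individuals may remain single at cost $\Delta$. Let $S(\Delta)$ be the number of stable, possibly partial, matchings of this market. Let $\mathcal S(\Delta)$ be the set of stable matchings of the full market whose costs are all at most $\Delta$. The set of singles is the same in all stable matchings [16], so $S(\Delta)=|\mathcal S(\Delta)|$ whenever $\mathcal S(\Delta)\neq\emptyset$.

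We now define the limit. For $\ell=1,2$ let $\Pi_\ell$ be the Poisson process of intervals $(\alpha,\beta)\subset\mathbb R$ with intensity
$$\pi_\ell=\sum_{k\ge\ell}k\,e^{-k(\beta-\alpha)}\,d\alpha\,d\beta .$$
For $u<s$, the number $R(u,s)$ of intervals with $\alpha<u$ and $\beta>s$ has mean $\Lambda_\ell(s-u)$, where
$$\Lambda_\ell(r)=\sum_{k\ge\ell}\frac{e^{-kr}}k,\qquad e^{\Lambda_1(r)}=\frac1{1-e^{-r}}.$$
Let $n_\varepsilon(t)$ count the intervals of length at least $\varepsilon$ that contain $t$, and put
$$W_\ell^\varepsilon(dt)=2^{n_\varepsilon(t)}e^{-\mathbf E n_\varepsilon(t)}\,dt. \tag{1}$$
These measures form a nonnegative martingale as $\varepsilon\downarrow0$, so they have an almost sure vague limit $W_\ell$.

Throughout, $L=\log N$, and "whp" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *In the uniform model, $eM_N$ converges in law to $W_2$ in the vague topology on $\mathbb R$. Moreover, for fixed $T$, whp any two stable matchings with $|\tau|,|\tau'|\le T$ share a fraction $e^{-|\tau-\tau'|/2}+o(1)$ of their couples, uniformly.*

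**Theorem 2.** *In the uniform model, if $\Delta\sqrt N/\log N\to\lambda\in(1,\infty)$, then*
$$\frac{S(\Delta)}N\ \longrightarrow\ \frac1{2e}\,W_2\big([0,4\log\lambda]\big)\qquad\text{in law.}$$

**Proposition 3.** *The measure $W_2$ is stationary, and its mean is Lebesgue measure. Almost surely it has no atoms, charges every open interval, is carried by a set of Hausdorff dimension $2-2\log2\approx0.614$, and vanishes on all Borel sets of smaller dimension. The mass of a bounded open interval has finite moments of every order $0<p<2$ and infinite second moment.*

We first work in the *Poisson model*, with law $\mathbf P$. In it the edges of each pair $(i,j)$ form an independent Poisson process of unit intensity on $(0,\infty)^2$. Thus a pair can marry on many different terms. The model is invariant under exchanging the sexes and under $(x,y)\mapsto(cx,y/c)$.

The usual lattice structure [16] holds in both models, since its proof is unaffected by parallel edges. If $\mu$ and $\nu$ are stable, giving every man the cheaper of his two edges yields a stable matching $\mu\wedge\nu$, in which every woman has the dearer of hers. The opposite choice yields $\mu\vee\nu$. We write $\nu\preceq\mu$ if $x_i(\nu)\le x_i(\mu)$ for all $i$, or equivalently $y_j(\nu)\ge y_j(\mu)$ for all $j$.

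In a stable matching $\nu$, the *next edge* of a man is the cheapest for him among his edges with $y<y_j(\nu)$. Draw an arrow from his couple to the couple of the woman on that edge. A cycle of arrows is a *rotation of $\nu$*. Moving the men of any family of rotations to their next edges gives a stable matching, because a blocking edge would either block $\nu$ or be a cheaper candidate for a next edge.

**Lemma 4.** *Let $\nu\preceq\mu$ be stable.*

*(a) If a couple of $\nu$ is not in $\mu$, its man $i$ has a next edge in $\nu$ of cost at most $x_i(\mu)$, and his arrow points to a couple not in $\mu$.*

*(b) A rotation of $\nu$ has either none or all of its couples in $\mu$. In the second case it is a rotation of every stable $\nu'$ with $\nu\preceq\nu'\preceq\mu$.*

*Proof.* (a) His edge in $\mu$ is a candidate, so his next edge $(i,j,x,y)$ has $x\le x_i(\mu)$. This edge does not block $\mu$, hence $y_j(\mu)\le y<y_j(\nu)$.

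(b) The first statement follows from (a). For the second, the candidates in $\nu'$ form a subset of those in $\nu$, and this subset contains the old next edges of the rotation. ∎

## 3. Counting stable matchings

Sections 3 to 5 concern the Poisson model. By the Mecke formula [17], an expected sum over stable matchings is computed by *planting* a matching with intensity
$$N!\,e^{-XY}\,d^Nx\,d^Ny,$$
and letting the other edges form a unit Poisson process outside the boxes $\{x<x_i,\ y<y_j\}$. A change of variables gives two descriptions of this intensity.

* The variable $\tau$ has intensity $\frac N2\,d\tau$. Independently, $XY$ has the Gamma$(N)$ law, and $(x_i/X)$ and $(y_j/Y)$ are uniform on the simplex.
* The variable $X$ has intensity $N\,dX/X$. Given $X$, the $y_j$ are independent exponentials of rate $X$. The same holds with the sexes exchanged.

In particular $\mathbf E M_N$ is Lebesgue measure. In the second description $\max_j y_j\le\theta$ has probability $(1-e^{-X\theta})^N$. For $\theta>0$, $0<\varepsilon<1$ and $N\ge2$ this gives
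$$\mathbf E\,\#\{\mu:\ \max y_j\le\theta,\ X\theta\le(1-\varepsilon)L\}\le NL\,e^{-N^\varepsilon/2}, \tag{2}$$
$$\mathbf E\,\#\{\mu:\ \max y_j>\theta,\ X\theta\ge(1+\varepsilon)L,\ |\log(X^2/N)|\le T\}\le TN^{1-\varepsilon}. \tag{3}$$

Next we count the stable matchings above a given one.

**Lemma 5.** *Condition on a stable matching $\nu$ and a set $B$ of its couples. Suppose that the edges with $i\in B$ and $x>x_i(\nu)$ still form a unit Poisson process. Put $Y_B=\sum_{j\in B}y_j(\nu)$. The stable matchings $\mu\succ\nu$ that keep all couples outside $B$ have, in the variable $\xi=X(\mu)-X(\nu)$, the intensity*
$$e^{-\xi(Y(\nu)-Y_B)}\sum_{j\in B}\frac{1-e^{-\xi y_j(\nu)}}{\xi}\,d\xi\ \le\ Y_B\,e^{-\xi(Y(\nu)-Y_B)}\,d\xi. \tag{4}$$
*Given $\xi$, their distribution is as follows. Draw independent exponentials $E_j$ of rate $\xi$, put $A=\{j\in B:E_j<y_j(\nu)\}$, and bias the law by $|A|$. The women of $A$ get the costs $E_j$. Independently given $A$, partners are permuted uniformly within $A$, and $\xi$ is split uniformly among the men of $A$.*

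*Proof.* An edge blocking $\mu$ must have $x_i(\nu)<x<x_i(\mu)$ and $y<y_j(\mu)$. This region has area $\xi Y(\mu)$. If $A$ is the set of changed couples, there are $|A|!$ permutations, and the men's increments contribute the volume $\xi^{|A|-1}d\xi/(|A|-1)!$. Writing $y'_j<y_j(\nu)$ for the new costs, the intensity is
$$\frac{|A|\,d\xi}{\xi}\prod_{j\in A}\xi e^{-\xi y_j'}dy_j'\ \prod_{j\notin A}e^{-\xi y_j(\nu)}.$$
This is the stated distribution, and summing over $A$ gives (4). ∎

Let $\mu$ be planted, and call the edges with $x\le x_i(\mu)$ its *past*. The past determines all stable $\nu\preceq\mu$. For such a $\nu$ put $\eta=Y(\nu)-Y(\mu)$. Lemma 5 with the sexes exchanged shows that
$$\text{the matchings }\nu\prec\mu\text{ have intensity at most }X(\mu)\,d\eta. \tag{5}$$
The stable $\mu'\neq\nu$ with $\mu'\wedge\mu=\nu$ are exactly those of Lemma 5 with $B=\nu\cap\mu$. Since $Y_B\le Y(\mu)$,
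$$\text{given the past, these }\mu'\text{ have intensity at most }Y(\mu)e^{-\xi\eta}\,d\xi. \tag{6}$$

Fix $T$, and call a stable matching *central* if one of $|\tau|$, $|\log(X^2/N)|$, $|\log(Y^2/N)|$ is at most $T$. We enlarge $T$ when necessary without comment.

**Lemma 6.** *Whp every central $\mu$ has the following properties, with uniform error terms.*

*(a) $|XY/N-1|\le N^{-1/10}$.*

*(b) All costs in $\mu$, and all costs of next edges, are at most $C_TL/\sqrt N$.*

*(c) $\frac1N\sum_j(1-e^{-\xi y_j})=\xi/(X+\xi)+o(1)$ for all $\xi>0$.*

*(d) If $\nu\preceq\mu$ is central, $B=\nu\cap\mu$ and $r=\tau(\mu)-\tau(\nu)$, then*
$$|B|/N=e^{-r/2}+o(1),\qquad Y_B/Y(\nu)=e^{-r}+o(1).$$

*(e) For every stable $\mu'$, the matching $\nu=\mu\wedge\mu'$ satisfies $X(\mu')-X(\nu)\le N^{1/10}$ or $Y(\nu)-Y(\mu)\le N^{1/10}$.*

*Proof.* The expected number of central matchings is $O(N)$. Under planting, (a) fails with probability at most $e^{-N^c}$ for some $c>0$. So does (c), by the Dvoretzky–Kiefer–Wolfowitz inequality for the $y_j$. For (b), each $y_j$ is exponential of rate $X$, while each $x_i$ and each increment to a next edge is exponential of rate $Y$. Such a variable exceeds $3L$ times its mean with probability $N^{-3}$.

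For (d), plant $\nu$ and apply Lemma 5 to the set of all its couples. Put $X=X(\nu)$ and $X'=X+\xi$. Writing $|A|$ as a sum of indicators shows that the pairs $\nu\prec\mu$ have intensity
$$N^2\,\frac{dX}{X}\,\frac{dX'}{X'}, \tag{7}$$
and that, apart from one woman, the pairs $(y_j,E_j)$ are independent. A woman keeps her edge with probability $X/X'$, and her expected contribution to $Y_{\nu\cap\mu}$ is $X/X'^2$. Chernoff bounds and (a) give (d), since there are only $O(N^2)$ central pairs on average.

By (5) and (6), the expected number of $\mu'$ violating (e) for a planted $\mu$ is at most
$$XY\iint_{\xi,\eta>N^{1/10}}e^{-\xi\eta}\,d\xi\,d\eta\le XY\,e^{-N^{1/5}}.\qquad∎$$

For central $\mu,\mu'$, parts (a) and (e) give $\tau(\mu\wedge\mu')=\min(\tau,\tau')+o(1)$. A man has different edges in $\mu$ and $\mu'$ exactly when one of them differs from his edge in $\mu\wedge\mu'$, and both cannot differ from it. Hence (d) yields
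$$|\mu\cap\mu'|/N=e^{-|\tau-\tau'|/2}+o(1). \tag{8}$$

We also need to know that the mean of $M_N$ is not carried by rare samples. The second moment cannot show this, because it diverges in the limit. Appendix A proves the following substitute.

**Lemma 7.** *For each bounded interval $I$, the variables $M_N(I)$ are uniformly integrable. Every subsequential limit in law $M$ of $M_N$ satisfies*
$$\mathbf E\,M(I)^{4/3}\le C|I|^{21/20}\qquad(|I|\le1). \tag{9}$$

Summing (9) over fine partitions shows that $M$ has no atoms.

## 4. The Gale-Shapley algorithm

We use thresholds, as in [6], to select stable matchings at prescribed positions. For real $s$ put $\theta_s=e^{-s/2}L/\sqrt N$. Run the man-oriented Gale-Shapley algorithm, with the women refusing all edges with $y>\theta_s$, and call the result $\mu_s$. By man-optimality it is the least stable matching with $\max_jy_j\le\theta_s$. Thus $\mu_u\preceq\mu_s$ for $u<s$.

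Let one man at a time raise his cost continuously, and use the sum of the men's costs as a clock. The women then receive admissible proposals at the times of independent Poisson processes of rate $\theta_s$. The algorithm stops when each has received one. Hence $X(\mu_s)$ is the maximum of $N$ independent exponentials of rate $\theta_s$. With Lemma 6(a) it follows that, in probability,
$$X(\mu_s)/\sqrt N\to e^{s/2},\qquad\tau(\mu_s)\to s. \tag{10}$$

Let $\mathcal F_s$ be generated by $\mu_s$ and its past. These $\sigma$-fields increase with $s$. The algorithm inspects only the past, so given $\mathcal F_s$ the remaining edges form a unit Poisson process.

For $u<s$ let $R_N(u,s)$ be the number of rotations of $\mu_u$ whose couples all belong to $\mu_s$. By Lemma 4,
$$R_N(u,v)-R_N(u,s)\ \text{ is nonnegative and }\mathcal F_s\text{-measurable for }u<v\le s, \tag{11}$$
because the next edges of the rotations that it counts lie in the past of $\mu_s$.

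**Lemma 8.** *Fix $u_1<\dots<u_m<s$. The conditional law of $(R_N(u_a,s))_{a\le m}$ given $\mathcal F_s$ converges in probability to the law of $(R(u_a,s))_{a\le m}$ under $\Pi_1$.*

*Proof.* Put $B_a=\mu_{u_a}\cap\mu_s$ and
$$p_j^a=\frac{y_j(\mu_{u_a})}{Y(\mu_{u_a})},\qquad q_a=\sum_{j\in B_a}p^a_j.$$
By Lemma 6 and (10), $q_a\to e^{-(s-u_a)}$ and $\max_jp_j^a\to0$ in probability.

Condition on $\mathcal F_s$. The next edge in $\mu_{u_a}$ of a man in $B_a$ depends only on his own uninspected edges. It leads to woman $j$ with probability $p^a_j$. For a cyclically ordered set $c$ of couples, let $G^a_c$ be the event that $c\subset B_a$ and $c$ is a rotation of $\mu_{u_a}$. These events increase with $a$ by Lemma 4(b), and $R_N(u_a,s)=\sum_c1_{G_c^a}$.

For $c\subset B_a$ we have $\mathbf P(G_c^a)=\prod_{j\in c}p_j^a$. The sum over cycles of length $k$ is at most $q_a^k/k$ and differs from this by $o(1)$. So the mean of $R_N(u_a,s)$ tends to $\Lambda_1(s-u_a)$.

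Events for disjoint cycles are independent, and distinct intersecting cycles exclude each other. Moreover
$$\sum_{c\cap c'\ne\emptyset}\mathbf P(G^m_c)\,\mathbf P(G^m_{c'})\le\frac{\sum_j(p_j^m)^2}{(1-q_m)^2}\to0.$$
Hence the joint factorial moments of the increments in $a$ converge to those of independent Poisson variables with the required means. ∎

Lemma 8 concerns one value of $s$ at a time. The following observation supplies the joint law.

**Lemma 9.** *Let $R(u,s)\ge0$ be random variables indexed by the dyadic rationals $u<s$ of an open interval, and let $(\mathcal H_s)$ be a filtration. Suppose that:*

* *$R(u,v)-R(u,s)$ is nonnegative and $\mathcal H_s$-measurable for $u<v\le s$;*
* *for each $s$, the family $(R(u,s))_u$ is independent of $\mathcal H_s$ and has the same law as under $\Pi_\ell$.*

*Then the whole array has the same law as under $\Pi_\ell$, and $(R(u,v))_{u<v,\,v\ge s}$ is independent of $\mathcal H_s$.*

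*Proof.* Take a grid $s_0<\dots<s_m$. Put $V_b=(R(s_a,s_b))_{a<b}$, $V'_b=(R(s_a,s_{b+1}))_{a<b}$ and $D_b=V_b-V_b'$. The vector $D_b$ is $\mathcal H_{s_{b+1}}$-measurable, while $V'_b$ is independent of $\mathcal H_{s_{b+1}}$. For $z\ge0$ this gives
$$\mathbf E e^{-z\cdot V_b}=\mathbf E[e^{-z\cdot V_b}\mid\mathcal H_{s_b}]=\mathbf E[e^{-z\cdot D_b}\mid\mathcal H_{s_b}]\;\mathbf Ee^{-z\cdot V'_b}.$$
So $D_b$ is independent of $\mathcal H_{s_b}$ and has the same law as under $\Pi_\ell$. By successive conditioning, $D_b,\dots,D_{m-1},V_m$ are independent of each other and of $\mathcal H_{s_b}$. They determine all entries on the grid with $v\ge s_b$. ∎

## 5. The set of all stable matchings

**Proposition 10.** *In the Poisson model, $M_N$ and the dyadic array $R_N$ converge jointly in law to $W_1$ and $R$, both constructed from the same process $\Pi_1$.*

*Proof.* Let $M_N^s$ be the part of $M_N$ contributed by the matchings $\nu\preceq\mu_s$. It is $\mathcal F_s$-measurable. By tightness we may pass to a subsequence along which $M_N$, all $M_N^s$ and all $R_N(u,s)$, with dyadic indices, converge jointly to $M$, $M^s$ and $R(u,s)$. Let $\mathcal H_s$ be generated by the $M^w$ and the differences $R(u,v)-R(u,w)$ with $u<v\le w\le s$.

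*Step 1: the intervals.* By (11) and Lemma 8, the hypotheses of Lemma 9 hold. So $R$ is the array of a copy $\Pi$ of $\Pi_1$, which it determines. The intervals with $\beta\le s$ are $\mathcal H_s$-measurable. Those with $\beta>s$ are independent of $\mathcal H_s$.

*Step 2: the measure to the right of $s$.* We claim that
$$\mathbf E[M(f)\mid\mathcal H_s]=\int f(t)\,dt\qquad\text{for }f\ge0\text{ supported in }(s,\infty). \tag{12}$$
It suffices to take $f$ continuous with compact support. Replacing $\tau$ by $\log(X^2/N)$ changes $M_N(f)$ by $o(1)$ in $L^1$, because $XY/N\to1$ under planting.

Now keep only the matchings above $\mu_s$, and apply Lemma 5 to the set of all couples of $\mu_s$. By (10) and Lemma 6(c), whp their conditional intensity on the relevant range is $(1+o(1))N\,dX/X$. Thus $\mathbf E[M_N(f)\mid\mathcal F_s]\ge\int f-o(1)$ whp. This nonnegative variable has mean exactly $\int f$, so it tends to $\int f$ in $L^1$. Uniform integrability gives (12).

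*Step 3: the measure to the left of $s$.* We claim that
$$M(dt)=2^{R(t,s)}M^s(dt)\qquad\text{on }(-\infty,s). \tag{13}$$
For $\nu\preceq\mu_s$, let $F(\nu)$ be the number of stable $\mu'$ with $\mu'\wedge\mu_s=\nu$. Let $f\ge0$ be continuous with compact support in $(-\infty,s)$.

Apply Lemma 6(e) with $\mu=\mu_s$. For each $\mu'$, either $\tau(\mu')\ge\tau(\nu)\ge s-o(1)$, or $X(\mu')-X(\nu)\le N^{1/10}$. In the second case $\tau(\mu')-\tau(\nu)=o(1)$ whenever one of the two lies in the support of $f$. Therefore
$$M_N(f)-\frac2N\sum_{\nu\preceq\mu_s}F(\nu)f(\tau(\nu))\to0\qquad\text{in probability.} \tag{14}$$

If $\mu_u\preceq\nu\preceq\mu_s$, the rotations counted by $R_N(u,s)$ are rotations of $\nu$. Any subset of them can be applied, so $F(\nu)\ge2^{R_N(u,s)}$. By (3), whp all but $o(N)$ of the central matchings with $\tau\ge u+\varepsilon$ have $\max y_j\le\theta_u$, and hence lie above $\mu_u$. It follows that $M\ge2^{R(u,s)}M^s$ on $(u,s)$. Letting $u\uparrow t$ gives the inequality $\ge$ in (13).

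In the other direction, integrate (4) with $B=\nu\cap\mu_s$ and use Lemma 6(d). On an event of $\mathcal F_s$ whose probability tends to one,
$$\mathbf E[F(\nu)\mid\mathcal F_s]\le\frac{1}{1-Y_B/Y(\nu)}=(1+o(1))\,e^{\Lambda_1(s-\tau(\nu))}$$
for all $\nu$ contributing to (14). Fatou's lemma, uniform integrability and Step 1 give
$$\mathbf EM(f)\le\mathbf E\int f(t)e^{\Lambda_1(s-t)}M^s(dt)=\mathbf E\int f(t)2^{R(t,s)}M^s(dt).$$
Together with the inequality already proved, this gives (13).

*Step 4: conditioning on the intervals.* Fix an interval $I=(a,b)$ with dyadic endpoints and a bounded $\mathcal H_a$-measurable variable $G\ge0$. Let $h\ge0$ be a function of intervals, supported on a subset of $\{\beta>a\}$ of finite $\pi_1$-measure. Write $\Pi(h)$ for its sum over $\Pi$, and put
$$\Psi_t(h)=\exp\Big(-\int(1-e^{-h})(1+1_{\alpha<t<\beta})\,d\pi_1\Big).$$
We show that
$$\mathbf E\big[Ge^{-\Pi(h)}M(I)\big]=\mathbf E[G]\int_I\Psi_t(h)\,dt. \tag{15}$$

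Divide $I$ into dyadic cells $J=(s,s')$. For each cell write $h=h_-+h_J+h_+$, according to whether $\beta\le s$, $s<\beta\le s'$ or $\beta>s'$. For $t\in J$, the Laplace functional of $\Pi$ gives
$$\mathbf E\big[e^{-\Pi(h_+)}2^{R(t,s')}\big]=\Psi_t(h_+)\,\mathbf E2^{R(t,s')},\qquad \mathbf Ee^{-\Pi(h_-)}=\Psi_t(h_-).$$
Condition on $\mathcal H_{s'}$ and use (13). Then condition on $\mathcal H_s$ and use (12). This gives
$$\mathbf E\big[Ge^{-\Pi(h_-+h_+)}M(J)\big]=\mathbf E\Big[Ge^{-\Pi(h_-)}\int_J\Psi_t(h_+)M(dt)\Big]=\mathbf E[G]\int_J\Psi_t(h_-+h_+)\,dt .$$
Sum over $J$ and refine the partition. The right side tends to that of (15). On the left, omitting $h_J$ matters only in cells containing the right endpoint of one of the finitely many intervals with $h>0$. Since $M$ has no atoms, the mass of these cells tends to zero. Dominated convergence proves (15).

If $h$ is supported on lengths at least $\varepsilon$, then (15) also holds with $W_1^\varepsilon$ in place of $M$, directly from (1). Hence $W_1^\varepsilon(I)$ is the conditional expectation of $M(I)$ given $\mathcal H_a$ and the intervals of length at least $\varepsilon$. By (9) and Jensen's inequality $W_1$ has no atoms, and letting $\varepsilon\downarrow0$ gives
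$$W_1(I)=\mathbf E[M(I)\mid\mathcal H_a,\Pi]. \tag{16}$$

*Step 5: no randomness remains.* Divide $I$ into dyadic cells $J$ of length $\delta$. By (13) and (16), the variables $M(J)-W_1(J)$, read from left to right, are martingale differences for the filtration $\mathcal H_s\vee\sigma(\Pi)$. Martingale differences satisfy $\mathbf E|\sum D_k|^p\le2\sum\mathbf E|D_k|^p$ for $1\le p\le2$ [18]. With (9),
$$\mathbf E|M(I)-W_1(I)|^{4/3}\le C|I|\,\delta^{1/20}.$$
Letting $\delta\to0$ gives $M=W_1$. All subsequential limits therefore coincide. ∎

## 6. Acceptance threshold

At the scale $\Delta_c$, the edges that determine the stable matchings have comparable laws in the two models. Appendix B proves this in the following form.

**Lemma 11.** *Fix $T>0$ and $\lambda_0\ge6e^{T/2}$, and put $\Delta_0=\lambda_0L/\sqrt N$.*

*(a) There is a set of edges $\mathcal K$, defined by the same rule in both models, that determines $\mathcal S(\Delta_0)$ and all next edges of cost at most $\Delta_0$ in its members. For a constant $C$, uniformly over measurable $\mathcal A$,*
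$$\mathbf U(\mathcal K\in\mathcal A)\le C\,\mathbf P(\mathcal K\in\mathcal A)+o(1).$$

*(b) Under $\mathbf U$, whp every stable matching has $\max(X,Y)\ge\sqrt N/2$, and those with $|\tau|\le T$ belong to $\mathcal S(\Delta_0)$.*

*Proof of Theorem 1.* Fix $T$ and take $\lambda_0$ large. Consider the event that $\mathcal S(\Delta_0)$ has a member with $\max y_j\le\theta_T$, and that in the least such member every man has a next edge of cost at most $\Delta_0$. This event is determined by $\mathcal K$. It holds whp under $\mathbf P$ by Lemma 6(b) and (10), and therefore also under $\mathbf U$. On it, every $\mu_s$ with $|s|\le T$ is perfect and is determined by $\mathcal K$, together with its next edges.

Let $\Theta_N$ consist of $M_N$ and the array $R_N$, both restricted to $(-T,T)$. By Lemmas 6(b) and 11(b), $\Theta_N$ whp equals the same function of $\mathcal K$ in both models. Lemma 11(a) now has two consequences.

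First, (8), (10) and Lemma 6(d) hold under $\mathbf U$ within this range. This proves the statement about shared couples.

Second, $\Theta_N$ is tight under $\mathbf U$, and each subsequential limit law is absolutely continuous with respect to the one in Proposition 10. In such a limit the measure is therefore given by the same formula:
$$M=\lim_{\varepsilon\downarrow0}\,2^{n_\varepsilon(t)}e^{-c_1(\varepsilon)}\,dt\quad\text{on }(-T,T),\qquad c_\ell(\varepsilon)=\int_\varepsilon^\infty r\sum_{k\ge\ell}ke^{-kr}\,dr. \tag{17}$$
Here $n_\varepsilon(t)$ can be read from the restricted array for $|t|<T-\varepsilon$.

It remains to find the law of the array under $\mathbf U$. We repeat the proof of Lemma 8. Given $\mathcal F_s$, man $i$ has inspected his edges to a set $P_i$ of women, which contains his wife. Whp all these sets have size at most $2N\Delta_0$, so that $\sum_{j\in P_i}p_j^a=o(1)$ uniformly. His other edges are independent and uniform on $(x_i,1]\times[0,1]$.

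Let $i\in B_a$ and $j\notin P_i$. His next edge in $\mu_{u_a}$ leads to $j$ with probability $y_j(\mu_{u_a})\,\mathbf E(1+Z)^{-1}$, where $Z$ counts his other candidates. The variable $Z$ is a sum of independent indicators, so
$$(1+\mathbf EZ)^{-1}\le\mathbf E(1+Z)^{-1}\le(\mathbf EZ)^{-1}.$$
Since $\mathbf EZ=(1-o(1))Y(\mu_{u_a})\to\infty$, the probability is $(1+o(1))p^a_j$. For $j\in P_i$ it is zero.

Cycles of length one are thus impossible. For each $k\ge2$, the cycles using a forbidden arrow have total weight $o(1)$. So Lemma 8 holds with $\Pi_2$ in place of $\Pi_1$, and by (11) and Lemma 9 the limiting array is that of $\Pi_2$.

Finally, $c_1(\varepsilon)-c_2(\varepsilon)\to\int_0^\infty re^{-r}dr=1$. Thus (17) reads $M=e^{-1}W_2$ on $(-T,T)$, and $T$ was arbitrary. ∎

*Proof of Theorem 2.* We start in the Poisson model. By (2), whp all members of $\mathcal S(\Delta)$ have $X,Y\ge(1-\varepsilon)L/\Delta$. They also satisfy Lemma 6(a), whose proof covers the $O(NL)$ expected matchings with $1\le X\le N$. Hence they have $|\tau|\le2\log\lambda+O(\varepsilon)$.

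Conversely, by (3) and its counterpart for the men, whp all but $o(N)$ stable matchings with $|\tau|\le2\log\lambda-\varepsilon$ belong to $\mathcal S(\Delta)$. Since $\mathbf EM_N$ is Lebesgue measure and $\varepsilon$ is arbitrary,
$$\frac{|\mathcal S(\Delta)|}{N}-\frac12M_N\big([-2\log\lambda,2\log\lambda]\big)\to0\qquad\text{in probability.}$$

Lemma 11, with $T>2\log\lambda$ and $\lambda_0$ large, transfers this statement to $\mathbf U$. Theorem 1 and stationarity give the limit of $|\mathcal S(\Delta)|/N$. It is almost surely positive by Proposition 3, which is proved in Appendix C. So whp $\mathcal S(\Delta)\ne\emptyset$, and $S(\Delta)=|\mathcal S(\Delta)|$. ∎

Theorem 1 also holds with total ranks in place of energies. By Bernstein's inequality, whp every edge of cost $x$ has rank $Nx(1+o(1))+O(N^{1/4})$, uniformly. With the first part of Lemma 11(b), the two definitions of $\tau$ then differ by $o(1)$ whenever either is bounded.

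## 7. Conclusions

On bounded ranges of $\tau=\log(X/Y)$ the stable matchings of a large random market have a simple description. They are arranged along a line, with overlap $e^{-|\tau-\tau'|/2}$. Their density on this line is a multiplicative chaos, determined entirely by the short rotations.

With a threshold $\lambda\Delta_c$, $\lambda>1$, the limit of $S(\Delta)/N$ has the mean predicted in [6], but it remains random. Its variance is infinite, so its logarithm is not Gaussian. The proof also explains the factor $e$ by which the weight $\exp(-XY)$ overcounts. That weight admits rotations of length one, in which a couple changes its terms without changing partners, and these multiply the mean by $e$.

We have not treated $\lambda\le1$, or the total number of stable matchings without a threshold, to which the simulations in [6] refer. The first case involves singles, and the second an unbounded range of $\tau$.

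## Appendix A: Calculation of the fractional moment

We prove Lemma 7. Call a stable matching *regular* if it satisfies Lemma 6(a) and all $x_i/X$ and $y_j/Y$ are at most $L^2/N$. Let $M_N^*$ be the part of $M_N$ from regular matchings. A planted matching is regular whp, so $\mathbf E(M_N-M_N^*)(I)\to0$. It therefore suffices to prove
$$\limsup_N\mathbf EM_N^*(I)^{4/3}\le C\delta^{21/20}\qquad\text{for fixed }\delta=|I|\le1.$$

Use one factor $M_N^*(I)$ to plant a regular matching $\mu$, and rescale so that $\tau(\mu)=0$. Write $X=Y\sim\sqrt N$ for its energies. Let $Z$ count the regular $\mu'$ with $|\tau(\mu')|\le\delta$. We must show that, given $\mu$,
$$\mathbf E(Z/N)^{1/3}\le C\delta^{1/20}+o(1). \tag{18}$$

For each $\mu'$ put $\nu=\mu\wedge\mu'$ and
$$\xi=X(\mu')-X(\nu)=\sum_i\big(x_i(\mu')-x_i(\mu)\big)^+,\qquad\eta=Y(\nu)-Y=\sum_j\big(y_j(\mu')-y_j(\mu)\big)^+.$$
As in Lemma 6(e), the $\mu'$ with $\xi,\eta>N^{1/10}$ contribute $o(1)$ to $\mathbf EZ$. Exchanging the sexes exchanges $\xi$ and $\eta$. So we may restrict attention to $\eta\le N^{1/10}$.

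*Exceptional matchings.* Let $A$ be the set of couples of $\mu$ not in $\nu$. Passing from $\mu$ to $\nu$ permutes partners within $A$. Let $A_0$ be the union of the cycles of length at most $N^{1/10}$ of this permutation. Call $\nu$ *exceptional* if $|A|>N^{7/10}$, or if there is an edge with
$$x_i(\nu)<x<x_i(\mu),\qquad y_j(\mu)<y<y_j(\nu),\qquad i\in A_0\text{ or }j\in A_0. \tag{19}$$
This property is determined by the past of $\mu$.

Plant $\nu$ according to Lemma 5 with the sexes exchanged. Given $\eta$, we have $\mathbf E|A|\le1+X\eta$ and $\mathbf E[\,|A_0|\mid A\,]\le N^{1/10}$. The women's increments have mean $\eta/|A|$ and are independent of the permutation. So the expected area of (19) is at most $2N^{1/10}\eta\max_ix_i(\mu)$. Hence $\nu$ is exceptional with probability $O(N^{-1/10})$.

Every $\mu'$ counted by $Z$ has $\xi\le2\sqrt N$. By (5) and (6), the exceptional $\nu$ contribute to $\mathbf EZ$ at most
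$$O(N^{-1/10})\int_0^{N^{1/10}}\Big(1+Y\min(2\sqrt N,1/\eta)\Big)X\,d\eta=o(N).$$

*The other matchings.* If $\nu$ is not exceptional, then $X-X(\nu)\le N^{7/10}\max_ix_i(\mu)=o(\sqrt N)$. Therefore $\xi\le\delta\sqrt N$ for large $N$.

Let $V_m$ count the non-exceptional $\nu\preceq\mu$ with $\eta\le N^{1/10}$ and $X\eta\le m$, including $\mu$ itself. By (6), the remaining part of $Z$ has conditional mean, given the past, at most
$$\sum_\nu\Big(1+Y\min(\delta\sqrt N,1/\eta)\Big)\le CN\sum_{m}\frac{V_m}m, \tag{20}$$
where $m$ runs over the numbers $2^l/\delta\le N$ with $l\ge0$.

Put $K=\lfloor\min(m,N^{1/10})\rfloor$, and let $\nu$ be counted by $V_m$. Since $\mu$ and $\nu$ are stable and (19) contains no edge, two facts hold.

* Each cycle of length at most $K$ is a rotation of $\mu$ with the sexes exchanged. Indeed, a cheaper candidate for one of its women would lie in (19).
* Restoring the edges of $\mu$ on all these cycles gives a stable matching $\nu'$. Indeed, an edge blocking $\nu'$ would lie in (19).

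Hence $V_m\le2^HV'$. Here $H$ is the number of such rotations of $\mu$ of length at most $K$, and $V'$ counts the stable $\nu'\preceq\mu$ with $X\eta\le m$ and no cycle of length at most $K$.

Let $\rho_d$ be the probability that a uniform permutation of $d$ points has no cycle of length at most $K$, with $\rho_0=1$. The recursion $d\rho_d=\sum_{0\le r<d-K}\rho_r$ gives $\rho_d\le1/(K+1)$ for $d\ge1$ by induction. Lemma 5 and (5) then yield $\mathbf EV'\le1+m/K\le2m/K$.

The women's arrows are independent and identically distributed, so the expected number of $k$-cycles is at most $1/k$. Distinct cycles are disjoint, so the $r$-th factorial moment of $H$ is at most $(1+\log K)^r$. Thus $\mathbf Ez^H\le(eK)^{z-1}$ for $z\ge1$. Hölder's inequality gives
$$\mathbf EV_m^{1/3}\le\big(\mathbf E2^{H/2}\big)^{2/3}(\mathbf EV')^{1/3}\le Cm^{1/3}K^{\frac23(\sqrt2-1)-\frac13}\le Cm^{1/3}K^{-1/20}.$$

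Apply Jensen's inequality and the subadditivity of $z^{1/3}$ to (20). The contribution to (18) is at most
$$C\sum_m\min(m,N^{1/10})^{-1/20}\le C\delta^{1/20}+o(1).\qquad∎$$

## Appendix B: Comparison of the two models

We prove Lemma 11, writing $\Delta$ for $\Delta_0$. Constants may depend on $\lambda_0$.

We use one known result [9, Theorem 1.4]: if pairs are admissible independently with probability $c\log^2N/N$, where $c>9/4$, and preferences are uniform and independent, then whp the stable matchings are perfect. (By [7, Theorem 1], $c>1$ suffices.) Pairs are admissible here with probability $\Delta^2$, so $\mathcal S(\Delta)\ne\emptyset$ whp under $\mathbf U$.

*Definition of $\mathcal K$.* If $\mathcal S(\Delta)$ is empty, put $\mathcal K=\emptyset$. Otherwise let $\mu_-$ and $\mu_+$ be its least and greatest members. Let $\bar x_i$ be the cost of the next edge of man $i$ in $\mu_+$, capped at $\Delta$ and equal to $\Delta$ if he has none. Define $\bar y_j$ in the same way from $\mu_-$, with the sexes exchanged. Let $\mathcal K$ be the set of edges in the region
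$$Q=\{(i,j,x,y):x\le\bar x_i,\ y\le\bar y_j\}.$$

Changing the edges outside $Q$ affects neither the stability of $\mu_\pm$ nor the next edges of cost at most $\Delta$ just used. After the change $\mu_+$ is still greatest. Otherwise Lemma 4(a) would give a rotation of $\mu_+$ with costs at most $\Delta$, and this rotation could have been applied before the change. Likewise $\mu_-$ is still least.

The stable matchings between $\mu_-$ and $\mu_+$ depend only on edges in $Q$. So do their next edges of cost at most $\Delta$, because the cost of a next edge increases along $\preceq$. Thus $\mathcal K$ determines $Q$ and everything claimed in (a).

*Densities.* For a possible nonempty value $\kappa$, it follows that $\mathcal K=\kappa$ exactly when the edges in $Q(\kappa)$ are those of $\kappa$. Under $\mathbf P$ this has density $\exp(-\sum_{i,j}\bar x_i\bar y_j)$. Under $\mathbf U$ the density is zero if $\kappa$ has parallel edges. Otherwise it is the product of $1-\bar x_i\bar y_j$ over the pairs not occurring in $\kappa$. The likelihood ratio is therefore at most $e^\Sigma$, where
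$$\Sigma=\sum_{(i,j,x,y)\in\mathcal K}\bar x_i\bar y_j.$$
It remains to show that $\Sigma\le C$ whp under $\mathbf U$.

The same comparison applies to the set of all edges with both costs at most $\Delta$. Under $\mathbf U$ there are whp at most $2N^2\Delta^2$ of them, and then their likelihood ratio is at most $\exp(2N^2\Delta^4)=e^{O(L^4)}$. So it suffices to prove
$$\mathbf P(\Sigma>C)\le e^{-N^c}\qquad\text{for some }c>0\text{ and all large }N. \tag{21}$$

*Proof of (21).* Let $Z$ be a sum of independent terms in $[0,\Delta^2]$, or a sum of such terms over a Poisson process. Then $\mathbf Ee^{Z/\Delta^2}\le e^{2\mathbf EZ/\Delta^2}$, and so
$$\mathbf P(Z>2\mathbf EZ+1)\le e^{-1/\Delta^2}. \tag{22}$$

By (2), we may assume that all members of $\mathcal S(\Delta)$ have $\sqrt N/(2\lambda_0)\le X,Y\le N$. By Section 3 and (7), the expected number of pairs $\mu_-\preceq\mu_+$ of stable matchings in this range is $O(N^2L^2)$. Hence it is enough to bound the probability of $\Sigma>C$ for a planted pair, with $\bar x$, $\bar y$ and $Q$ defined from that pair.

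Applying (22) to $\sum_i\min(x_i,\Delta)^2$ and $\sum_j\min(y_j,\Delta)^2$ for one planted matching, we may also assume that the cost vectors of $\mu_\pm$ have bounded Euclidean norms.

Given the pair, the other edges form independent unit Poisson processes in three regions:
$$\{x>x_i(\mu_+),\,y<y_j(\mu_+)\},\quad\{x<x_i(\mu_-),\,y>y_j(\mu_-)\},\quad\{x>x_i(\mu_-),\,y>y_j(\mu_+)\}.$$
The increments to the men's next edges are independent exponentials of rate $Y(\mu_+)$, and similarly for the women. By (22) we may assume $\|\bar x\|,\|\bar y\|\le C$. Conditionally on $\bar x$ and $\bar y$, the contributions to $\Sigma$ are as follows.

* The edges of $\mu_\pm$ contribute at most $2\|\bar x\|\|\bar y\|$.
* The first region contributes only next edges. Their women are chosen independently with probabilities $y_j(\mu_+)/Y(\mu_+)$. The mean contribution is at most $\sqrt N\|\bar x\|\|\bar y\|^2/Y(\mu_+)\le C$.
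* The second region is symmetric to the first.
* The third region has mean contribution at most $\|\bar x\|^2\|\bar y\|^2$.

Applying (22) to the three regions proves (21), and with it part (a).

*Part (b).* Label the couples $1,\dots,N$. Knuth's formula [2] gives the intensity of stable matchings under $\mathbf U$ on $[0,1]^{2N}$ as
$$N!\prod_{i\ne j}(1-x_iy_j)\le N!\exp\Big(-\sum_jy_j(X-x_j)\Big).$$
The region $X,Y\le\sqrt N/2$ contributes at most $(N/4)^N/N!\to0$. This proves the first assertion. It also lets us assume $X\ge2$ when $|\tau|\le T$.

For $X\ge2$ we have $\prod_j(X-x_j)^{-1}\le e^2X^{-N}$. So the intensity is dominated by $e^2N\,dX/X$ on $[2,N]$, with $(x_i/X)$ uniform on the simplex and the $y_j$ independent exponentials of rates at least $X/2$. The total mass is $O(NL)$.

If $X\ge2e^{T/2}\sqrt N$, then $|\tau|\le T$ requires $XY\ge4N$, which has exponentially small probability. For smaller $X$, some $x_i$ exceeds $\Delta$ with probability at most $Ne^{-(N-1)\Delta/X}\le N^{-2+o(1)}$. The women's costs are treated symmetrically. ∎

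## Appendix C: Properties of the limit

We prove Proposition 3, writing $W=W_2$ and $\Lambda=\Lambda_2$. Note that $\Lambda(r)=\log(1/r)+O(1)$ for $r\le2$. Stationarity is inherited from $\Pi_2$.

*Mean, atoms and support.* The process $\Pi_1$ is the union of $\Pi_2$ and an independent Poisson process, so $W^\varepsilon(I)=\mathbf E[W_1^\varepsilon(I)\mid\Pi_2]$. By Step 4 of Section 5 and Jensen's inequality, $W^\varepsilon$ satisfies (9) uniformly in $\varepsilon$. Hence $W$ has no atoms, $W^\varepsilon(I)\to W(I)$ in $L^1$, and $\mathbf EW(I)=|I|$.

Only finitely many intervals of length at least $\varepsilon$ meet $I$, and they do not affect whether $W(I)=0$. By the zero-one law, $W(I)>0$ almost surely.

*Moments.* The martingale property and a monotone class argument give
$$\mathbf E\int g(t,\Pi_2)\,W(dt)=\int\mathbf E^t g(t,\Pi_2)\,dt,$$
where under $\mathbf E^t$ the intensity of the intervals containing $t$ is doubled.

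Condition on these intervals, and let $m(v)$ count those that also contain $v$. For $|v-t|>\varepsilon$, the conditional mean density of $W^\varepsilon$ at $v$ is $2^{m(v)}e^{-\Lambda(|v-t|)}$. The variable $m(v)$ is Poisson with mean $2\Lambda(|v-t|)$, and it decreases as $v$ moves away from $t$. For $0<q<1$ and $r\le1$, Fatou's lemma and Jensen's inequality yield
$$\mathbf E^t\,W\big((t+r,t+2r)\big)^q\le Cr^{2q}\,\mathbf E^t2^{q\,m(t+r)}\le Cr^{2(1+q-2^q)}.$$
The exponent is positive. Summing over dyadic scales on both sides of $t$ gives
$$\mathbf E^t\,W\big((t-r,t+r)\big)^q\le C_q\,r^{2(1+q-2^q)}. \tag{23}$$
Thus $\mathbf EW(I)^{1+q}<\infty$. On the other hand,
$$\mathbf EW(I)^2\ge\mathbf EW^\varepsilon(I)^2\ge\iint_{t,v\in I,\ |t-v|>\varepsilon}e^{\Lambda(|t-v|)}\,dt\,dv\ \longrightarrow\ \infty.$$

*Dimension.* Let $d<2-2\log2$. For small $q$ we have $qd<2(1+q-2^q)$. By (23) and the Borel–Cantelli lemma, $W((t-r,t+r))=O(r^d)$ as $r\downarrow0$ for $W$-almost every $t$. By the mass distribution principle, $W$ vanishes on sets of dimension less than $d$.

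Conversely, under $\mathbf E^t$ the number of intervals containing $[t-r,t+r]$ is almost surely asymptotic to $2\log(1/r)$. Fix $\gamma>0$. For $W$-almost every $t$, every sufficiently small dyadic cell containing $t$, of length $r$ say, therefore lies in at least $(2-\gamma)\log(1/r)$ intervals. By Markov's inequality applied to $2^R$, the expected number of such cells in a unit interval is at most
$$r^{-1}e^{\Lambda(r)}2^{-(2-\gamma)\log(1/r)}\le Cr^{-2+(2-\gamma)\log2}.$$
So $W$ is carried by a set of dimension at most $2-(2-\gamma)\log2$. Letting $\gamma\downarrow0$ completes the proof. ∎

## References

1. D. Gale and L. S. Shapley, College admissions and the stability of marriage, Amer. Math. Monthly **69**, 9 (1962).
2. D. E. Knuth, *Stable Marriage and Its Relation to Other Combinatorial Problems* (AMS, 1997).
3. B. Pittel, The average number of stable matchings, SIAM J. Discrete Math. **2**, 530 (1989).
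4. B. Pittel, On likely solutions of a stable marriage problem, Ann. Appl. Probab. **2**, 358 (1992).
5. C. Lennon and B. Pittel, On the likely number of solutions for the stable marriage problem, Combin. Probab. Comput. **18**, 371 (2009).
6. M. Dzierzawa and M.-J. Oméro, Statistics of stable marriages, arXiv:cond-mat/0007321.
7. A. Potukuchi and S. Singh, Unbalanced random matching markets with partial preferences, arXiv:2402.09667.
8. Y. Kanoria, S. Min and P. Qian, The competition for partners in matching markets, arXiv:2006.14653.
9. B. Pittel, On constrained matchings, stable under random preferences, arXiv:2406.10319.
10. R. W. Irving and P. Leather, The complexity of counting stable marriages, SIAM J. Comput. **15**, 655 (1986).
11. J. Barral and B. B. Mandelbrot, Multifractal products of cylindrical pulses, Probab. Theory Relat. Fields **124**, 409 (2002).
12. N. Ndiaye, S. Norin and A. Vetta, Descending the stable matching lattice: how many strategic agents are required to turn pessimality to optimality?, arXiv:2007.15748.
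13. B. Chin and M. Michelen, The random stable roommates problem typically has no solution, arXiv:2601.07612.
14. S. Janson, Random regular graphs: asymptotic distributions and contiguity, Combin. Probab. Comput. **4**, 369 (1995).
15. J.-P. Kahane and J. Peyrière, Sur certaines martingales de Benoit Mandelbrot, Adv. Math. **22**, 131 (1976).
16. D. Gusfield and R. W. Irving, *The Stable Marriage Problem: Structure and Algorithms* (MIT Press, 1989).
17. G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).
18. B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. **36**, 299 (1965).
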